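# GRID-INDEPENDENT CONVERGENCE OF AN AUGMENTED LAGRANGIAN METHOD FOR COMPRESSED MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ji and You proved that their PAMAL method for $\ell_1$-regularized trace minimization over $n\times m$ orthonormal matrices has a sub-sequence converging to a Karush-Kuhn-Tucker (KKT) point. We show that, with inner tolerances tied to the penalty parameter, the method reaches an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ closed-form steps. At the cost of a logarithmic factor, the whole sequence also converges. No transversality condition is needed. Given a feasible start of bounded energy and an initial penalty above a threshold, both results hold with constants independent of $n$, and for $n=\infty$, provided that the matrix has bounded norm and entries in a fixed finite set. With the same kind of initialization, we obtain a mesh-independent $O(\varepsilon^{-3})$ bound for Schrödinger operators with bounded potentials. For periodic potentials on $\mathbb R^d$, the iterates approach the set of compactly supported KKT points.

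**Key words.** augmented Lagrangian; $\ell_1$-regularization; orthogonality constraints; mesh independence

**AMS subject classifications.** 65K10, 90C26, 90C48, 49R05

## 1. Introduction

Compressed modes [19] are localized orthonormal functions that stand in for the low-lying eigenfunctions of a Hamiltonian $H$. They solve

$$\min_X\ \frac1\mu\|X\|_1+\mathrm{Tr}(X^\top HX)\quad\text{s.t.}\quad X^\top X=I_m,\tag{1.1}$$

where $\mu>0$ and, after discretization, $X\in\mathbb R^{n\times m}$. Chen, Ji and You [8] introduced the proximal alternating minimized augmented Lagrangian (PAMAL) method for (1.1). Their main result [8, Theorem 3.1] states that the iterates have limit points and that all of these are KKT points.

That theorem gives neither convergence of the whole sequence nor a bound on the work. Its proof also relies on finite dimension, whereas two common situations call for estimates that survive as $n\to\infty$.

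(a) *Large crystals.* The mesh is fixed and the domain grows. Compactness is lost, and the Lipschitz constant $\sqrt{nm}/\mu$ of the regularizer diverges.

(b) *Fine meshes.* The spacing tends to zero, and $\|H\|$ diverges.

This paper strengthens [8, Theorem 3.1] for the same iteration. For every matrix $H$, a suitable choice of tolerances gives an $O(\varepsilon^{-2})$ bound on the total number of inner steps. A slightly different choice gives a path of finite length, with an extra logarithmic factor in the bound.

Suppose in addition that the tests in the method use the $L^2$ norm, that the start is feasible with bounded energy, and that the initial penalty exceeds a threshold. Then, for fixed $m$ and $\mu$, both results are uniform in situation (a) if the entries of $H$ lie in a fixed finite set. An $O(\varepsilon^{-3})$ bound is uniform in (a) and (b) together. The key estimate shows that every nearly stationary iterate has support of bounded measure.

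### 1.1. Related work on non-smooth problems with orthogonality constraints

Methods with convergence guarantees fall into two groups.

The first group solves a non-smooth sub-problem at each step. The manifold proximal gradient method [7] needs $O(\varepsilon^{-2})$ such solves. Whole-sequence convergence of related schemes follows from the Kurdyka-Łojasiewicz (K-Ł) property [11, 21].

The second group, which includes PAMAL and the SOC method [13], uses closed-form steps. Without additional regularity assumptions, the best bound we know of in this group is $O(\varepsilon^{-3})$ [9, 23, 24]. The method of [24] also converges as a whole sequence, to an approximate KKT point. Two recent papers reach $O(\varepsilon^{-2})$ under extra hypotheses. Si, Deng and Huang [20] assume normal compatibility, and show that it fails for the entrywise $\ell_1$-norm when $m\ge2$. Lin, Yang, Chen and Ma [14] assume graph subtransversality, and give an $\ell_1$-regularized example on the Stiefel manifold in which it fails and ADMM does not converge.

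These results allow more general objectives than (1.1). They are finite-dimensional, however, and their bounds involve the Lipschitz constants that diverge in (a) and (b). Safeguarded augmented Lagrangian methods in Banach spaces are studied in [12]. For smooth Kohn-Sham type energies, [25] analyzes a splitting method whose multipliers are bounded through the energy.

Several ideas in our proofs are borrowed. Testing an equation against a monotone function of its solution is classical [5]. Finite support was used to study convex thresholding iterations in $\ell_2$ in [4, 10]. The length estimate adapts the K-Ł argument of [2]. Near-critical values were estimated by Yomdin [22], and appear in the analysis of inexact subgradient methods in [3].

### 1.2. Notations and preliminaries

Let $(\Omega,\nu)$ be a $\sigma$-finite measure space and let $\mathcal H=L^2(\Omega;\mathbb R^m)$. An element $X\in\mathcal H$ has columns $X_j$, and we put
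$$X^\top Y=(\langle X_i,Y_j\rangle)_{i,j},\qquad \|X\|_1=\sum_j\int|X_j|\,d\nu,\qquad \mathcal S=\{P\in\mathcal H:P^\top P=I_m\}.$$
Matrices correspond to the counting measure on $\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the $L^2$ or Frobenius norm, except for operators on $L^2(\Omega)$, where it is the operator norm.

The operator $H$ is self-adjoint and bounded below on $L^2(\Omega)$, and acts column by column. Let $h=\max\{0,-\inf\operatorname{spec}H\}$. Let $a(X)=\mathrm{Tr}(X^\top HX)$, understood as a closed quadratic form.

Write $\lambda=1/\mu$, and let $[u]_\alpha=\max\{-\alpha,\min\{u,\alpha\}\}$ entrywise. The sub-differential of $\lambda\|\cdot\|_1$ is
$$\mathrm{Sg}(Q)=\{S\in\mathcal H:\ |S_j|\le\lambda\ \text{ and }\ S_jQ_j=\lambda|Q_j|\ \text{ a.e., for all }j\}.$$
If $S\in \mathrm{Sg}(Q)$ and $\rho>0$, then
$$S=[S+\rho Q]_\lambda,\qquad \sum_j\nu\{Q_j\ne0\}\le\mu^2\|S\|^2.\tag{1.2}$$

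The relation $S\in\mathrm{Sg}(Q)$ is *closed* in the following sense. Let $S^k\in\mathrm{Sg}(Q^k)$, and suppose that $Q^k\to Q$ strongly and $S^k\to S$ weakly in $L^2$ of some measurable set. On that set $|S_j|\le\lambda$, and Fatou's lemma gives $\int S_jQ_j\ge\lambda\int|Q_j|$. Hence $S\in\mathrm{Sg}(Q)$ there.

**DEFINITION 1.1.** *For $W=(X,Q,P)$, let $R=(R_1,R_2)=(Q-X,P-X)$. We call $W$ an $\varepsilon$-KKT point if $P\in\mathcal S$, the columns of $X$ lie in the domain of $H$, and*
$$\|R\|\le\varepsilon,\qquad\|2HX+S+P\Gamma\|\le\varepsilon$$
*for some $S\in\mathrm{Sg}(Q)$ and some symmetric $\Gamma\in\mathbb R^{m\times m}$. We call $X$ a KKT point if $(X,X,X)$ is a $0$-KKT point.*

We need two known facts about polynomials.

**THEOREM 1.2.** *Let $f$ be a polynomial on $\mathbb R^D$, and let $\mathbb B$ be a closed ball of radius $r$.*

1. *(Yomdin [22].) For every $\delta>0$, the set $\{f(z):z\in\mathbb B,\ \|\nabla f(z)\|\le\delta\}$ can be covered by intervals of length $r\delta$, whose number is bounded in terms of $D$ and $\deg f$ alone.*
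2. *(Łojasiewicz [16].) There are a non-empty finite set $\mathcal V\subset\mathbb R$, an exponent $\theta\in[\frac12,1)$ and a constant $C$ such that $\operatorname{dist}(f(z),\mathcal V)\le C\|\nabla f(z)\|^{1/\theta}$ on $\mathbb B$.*

Part 2 is the local inequality $|f(z)-f(z_0)|^\theta\le C\|\nabla f(z)\|$, applied on a finite cover of $\mathbb B$. It stays true, with another $C$, if $\theta<1$ is increased.

## 2. The PAMAL method

With $\delta_{\mathcal S}$ the indicator function of $\mathcal S$, the augmented Lagrangian of [8] is
$$L(W,\Lambda;\rho)=a(X)+\lambda\|Q\|_1+\delta_{\mathcal S}(P)+\langle\Lambda,R\rangle+\frac\rho2\|R\|^2 .$$
The outer loop is the safeguarded scheme of [1]. Let $\mathcal B\subset\mathcal H^2$ be a closed convex set whose elements have norm at most $b$.

> **Algorithm 1** (PAMAL [8]). Choose $\tau\in[0,1)$, $\gamma>1$, $\rho_1>2h$, $\bar\Lambda^1\in\mathcal B$ and $W^0$. For $k=1,2,\dots$:
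>
> 1. Starting from $W^{k-1}$, apply Algorithm 2 with $(\Lambda,\rho)=(\bar\Lambda^k,\rho_k)$ one or more times, until $\|\Theta\|\le\eta_k$. Denote the final quantities by $W^k,R^k,\Theta^k$.
> 2. Let $\bar\Lambda^{k+1}$ be the projection of $\bar\Lambda^k+\rho_kR^k$ onto $\mathcal B$.
> 3. Set $\rho_{k+1}=\rho_k$ if $\|R_i^k\|\le\tau\|R_i^{k-1}\|$ for $i=1,2$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

**REMARK 2.1** (Parameter setting). We always assume that $0<\eta_k\le\bar\eta$ for some $\bar\eta\ge1$, and that $\eta_k\to0$ if $\rho_k\to\infty$. For $p\ge0$, *phase* $p$ is the set $K_p$ of outer iterations with $\rho_k=r_p:=\gamma^p\rho_1$. The quantitative results use the rule
$$\eta_k=e_p:=e_0(p+1)^q\gamma^{-p}\qquad(k\in K_p),\tag{2.1}$$
where $e_0>0$ and $q\ge0$.

We work under one of two hypotheses.

**(H1)** $H$ is a symmetric $n\times n$ matrix, $\nu$ is the counting measure, and $P^0\in\mathcal S$.

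**(H2)** $H=H_0+V$, where $V$ is self-adjoint with $\|V\|\le v$, and $H_0\succeq0$ is self-adjoint with
$$\langle H_0u,[u]_\alpha\rangle\ge0\qquad\text{for all }u\in\operatorname{dom}H_0,\ \alpha>0.\tag{2.2}$$
The start is $W^0=(X^0,X^0,X^0)$ with $X^0\in\mathcal S$ and $a_0(X^0)+\lambda\|X^0\|_1\le E_0<\infty$, where $a_0$ is the form of $H_0$. Finally $\rho_1\ge\rho_*$, where the threshold $\rho_*$ is given in (3.2) and depends only on $m,v,E_0,b,\bar\eta,\tau,\gamma$.

Condition (2.2) holds for $H_0=0$, so every bounded $H$ is allowed. It holds for $-\frac12\Delta$ with Dirichlet, Neumann or periodic conditions, since the left side is then $\frac12\int_{|u|<\alpha}|\nabla u|^2$. It holds for graph Laplacians, including the standard finite-difference Laplacian, because truncation is monotone.

**REMARK 2.2** (Relation with the original method). In [8], $\mathcal B$ is a box and the two tests use the maximum norm. Under (H1) the norms are equivalent, so those tests change only the constants below. Arbitrary initial data reduce to (H1) by discarding the first outer iteration. The condition $\rho_1>2h$ is the one imposed in [8].

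### 2.1. The inner step

> **Algorithm 2** (One proximal alternating step [2, 8]). Given $W^-=(X^-,Q^-,P^-)$, choose $c_1,c_2,c_3$ in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$.
>
> 1. $X=(2H+2\rho+c_1)^{-1}(\Lambda_1+\Lambda_2+\rho Q^-+\rho P^-+c_1X^-)$.
> 2. $Q=(Z-[Z]_\lambda)/(\rho+c_2)$, where $Z=\rho X-\Lambda_1+c_2Q^-$.
> 3. $P$ maximizes $\langle Y,\cdot\rangle$ over $\mathcal S$, where $Y=\rho X-\Lambda_2+c_3P^-$.
>
> Return $W=(X,Q,P)$ and
> $$\Theta=\big(\rho(Q^--Q+P^--P)+c_1(X^--X),\ c_2(Q^--Q),\ c_3(P^--P)\big).$$

The $i$-th update minimizes, over one block, $L$ plus $c_i/2$ times the squared change in that block.

For the third update, take a singular value decomposition $Y=\sum_{i\le m}\sigma_iu_iv_i^\top$. Then $\langle Y,P\rangle\le\sum_i\sigma_i$ on $\mathcal S$, with equality exactly when $Pv_i=u_i$ for all $\sigma_i>0$. So maximizers exist, and each satisfies $Y=PA$ with $A=(Y^\top Y)^{1/2}$.

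Put $S=[Z]_\lambda\in\mathrm{Sg}(Q)$ and $\Gamma=A-(\rho+c_3)I_m$. Substitution gives
$$\Theta_1=2HX-\sum_{i=1}^2(\Lambda_i+\rho R_i),\quad\ \Theta_2=S+\Lambda_1+\rho R_1,\quad\ \Theta_3=P\Gamma+\Lambda_2+\rho R_2,\tag{2.3}$$
and therefore
$$2HX+S+P\Gamma=\zeta:=\Theta_1+\Theta_2+\Theta_3,\qquad\|\zeta\|\le2\|\Theta\|.\tag{2.4}$$

### 2.2. Well definedness of the inner loop

**PROPOSITION 2.3.** *Let $\rho>2h$ and $\Lambda\in\mathcal B$, and suppose that $L(W^-)$ is finite. Let $\sigma$ be the smallest singular value of $Y$. Then*
$$L(W^-)-L(W)\ge\frac\rho2\|X-X^-\|^2+\frac\rho2\|Q-Q^-\|^2+\frac{\underline c+\sigma}2\|P-P^-\|^2,\tag{2.5}$$
$$\|\Theta\|\le g:=(2\rho+\bar c)\|W-W^-\|.\tag{2.6}$$
*Moreover, under (H1) or (H2), every inner loop terminates.*

*Proof.* The first two sub-problems are strongly convex with modulus at least $\rho$, which gives the first two terms of (2.5). The third update lowers $L$ by $\frac{c_3}2\|P-P^-\|^2+\langle Y,P-P^-\rangle$, and
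$$\langle Y,P-P^-\rangle=\tfrac12\mathrm{Tr}\big(A(P-P^-)^\top(P-P^-)\big)\ge\tfrac\sigma2\|P-P^-\|^2.$$
Inequality (2.6) follows from the definition of $\Theta$.

At any point with $P\in\mathcal S$ we have $\|X\|\le\sqrt m+\|R\|$, so
$$L\ge(\rho/2-h)\|R\|^2-(2h\sqrt m+b)\|R\|-hm.\tag{2.7}$$
Thus $L$ is bounded below. In an infinite inner loop, (2.5) and (2.6) would force $\Theta\to0$, a contradiction. □

## 3. Convergence analysis

Number the inner steps of the entire run by $t=1,2,\dots$. Write $W_t,R_t,\Theta_t,g_t$ for the quantities of step $t$ and $\rho(t)$ for its penalty, and put $W_0=W^0$. A step is *terminal* if it ends an outer iteration. Define
$$T(\varepsilon)=\inf\{t:\ \|\Theta_t\|\le\varepsilon,\ \|R_t\|\le\varepsilon\}.$$
By (2.4), step $T(\varepsilon)$ produces a $2\varepsilon$-KKT point.

**Convention on constants.** Under (H2), the positive constants $C,c,c_0,M,s$ depend only on $m,\mu,v,E_0,b$ and the scalar parameters $\tau,\gamma,\rho_1,\underline c,\bar c,\bar\eta,e_0,q$. In particular, they do not depend on $\Omega$, $\nu$ or $H_0$. Under (H1) they may also depend on $n$, $H$ and $W^0$.

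**THEOREM 3.1.** *Assume (H1) or (H2), and let $0<\varepsilon\le\frac12$.*

*(i) We have $\Theta^k\to0$ and $R^k\to0$, and $\sum_j\nu\{Q^k_j\ne0\}\le s$ for a constant $s$. Every strong limit point of $\{W^k\}$ has the form $(X^*,X^*,X^*)$ with $X^*$ a KKT point. Limit points exist if $H$ has compact resolvent.*

*(ii) Under rule (2.1), $T(\varepsilon)\le C\varepsilon^{-3}\log^q(1/\varepsilon)$.*

*Suppose further that rule (2.1) is used, that $\Omega$ is finite or countable with the counting measure, and that the entries of $H$ lie in a finite set $\mathcal A$. Under (H2), suppose also that $H_0=0$. Let $N$ be the number of distinct principal sub-matrices of $H$ of order at most $s$, including the empty one.*

*(iii) $T(\varepsilon)\le CN\varepsilon^{-2}\log^q(1/\varepsilon)$.*

*(iv) If $q>1$, then $\sum_t\|W_t-W_{t-1}\|\le C_{\mathcal A}$, where $C_{\mathcal A}$ may depend on $\mathcal A$ in addition to the quantities above. The whole sequence $\{W_t\}$ converges strongly to $(X^*,X^*,X^*)$, where $X^*$ is a KKT point with at most $s$ non-zero entries.*

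By Remark 2.2, part (i) contains [8, Theorem 3.1]. Every finite matrix has finitely many entries, so (iii) and (iv) apply to every instance of (1.1) considered there. We have
$$N\le\min\{(n+1)^s,\ (s+1)|\mathcal A|^{s^2}\},$$
and the second bound does not involve $n$. The constant that we obtain in (iii) is large, at least exponential in $s$, and $C_{\mathcal A}$ is not explicit.

*Outline of the proof.* Section 3.1 bounds the multipliers and the energy, and proves (i). Section 3.2 attaches to each nearly stationary iterate a cubic polynomial in a bounded number of variables. Section 3.3 counts steps and proves (ii) and (iii). Section 3.4 proves (iv).

### 3.1. Uniform bounds and limit points

Under (H2), put
$$E=E_0+3mv+2b^2+1,\qquad G(W)=a_0(X)+\lambda\|Q\|_1+\tfrac\rho4\|R\|^2.$$

**LEMMA 3.2.** *Let $W$ be the output of a step with $\|\Theta\|\le\bar\eta$. Assume either (H1), or that $H$ is as in (H2) with $G(W)\le E$ and $\rho\ge16E$. Then*
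$$\max\{\|X\|,\ \|HX\|,\ \|S\|,\ \|\Gamma\|,\ \rho\|R\|\}\le M.\tag{3.1}$$
*In the second case, $M$ depends only on $m,v,E,b,\bar\eta$.*

*Proof.* By (2.3), the bound on $\rho\|R\|$ follows from the bounds on $S$ and $\Gamma$.

Under (H1), $\|S\|\le\lambda\sqrt{nm}$, and (2.3) gives $(2H+\rho)X=\rho P+\Lambda_2-S+\Theta_1+\Theta_2$. Since $\rho\ge\rho_1>2h$, this bounds $X$, as in [8], and hence $HX$. Then (2.4) bounds $\|\Gamma\|=\|P\Gamma\|$.

In the second case, $\|R\|^2\le4E/\rho\le\frac14$, so $\|X\|\le\sqrt m+\frac12$. Multiplying (2.4) by $X^\top$ gives
$$(I_m-R_2^\top P)\Gamma=X^\top\zeta-2X^\top H_0X-2X^\top VX-Q^\top S+R_1^\top S.$$
The left side has norm at least $\frac12\|\Gamma\|$. On the right side, the terms with $\zeta$ and $V$ are bounded, and the others satisfy:

- $\|X^\top H_0X\|\le a_0(X)\le E$, because this matrix is positive semi-definite;
- $\|Q^\top S\|\le\sqrt m\,\lambda\|Q\|_1\le\sqrt m\,E$, because $|S_j|\le\lambda$;
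- $\|R_1^\top S\|\le\|R_1\|(\bar\eta+b+\rho\|R_1\|)\le\frac12(\bar\eta+b)+4E$, by (2.3).

So $\Gamma$ is bounded.

It remains to bound $S$ and $HX$ without using $\nu(\Omega)$ or $\|H_0\|$. By (1.2) and (2.3), $S=[\rho X+\Theta_2-\Lambda_1]_\lambda$. Let $S_0=[\rho X]_\lambda$. Truncation is $1$-Lipschitz, so $\|S-S_0\|\le\bar\eta+b$. By (2.2), $\langle H_0X,S_0\rangle\ge0$. Hence
$$\|2H_0X\|^2+\|S_0\|^2\le\|2H_0X+S_0\|^2=\|\zeta-2VX-P\Gamma+S_0-S\|^2.$$
The right side has already been bounded. □

With $M$ from the second case, the threshold in (H2) is
$$\rho_*=\max\Big\{16E,\ \frac{2\gamma^2M^2}{(1-\tau^2)(\gamma-1)}\Big\}.\tag{3.2}$$

Let $L_t^-$ and $L_t$ be the values of the current augmented Lagrangian before and after step $t$. Inside an outer iteration, $L_{t+1}^-=L_t$. At the end of outer iteration $k$, the value changes by
$$J_k=\langle\bar\Lambda^{k+1}-\bar\Lambda^k,R^k\rangle+\tfrac12(\rho_{k+1}-\rho_k)\|R^k\|^2.$$
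The projection onto $\mathcal B$ is monotone and non-expansive, so
$$0\le J_k\le\gamma\rho_k\|R^k\|^2.\tag{3.3}$$

**PROPOSITION 3.3.** *Under (H1) or (H2), the bound (3.1) holds at every step with $\|\Theta_t\|\le\bar\eta$. For each fixed $\alpha>0$,*
$$\sum_{k\in K_p}\big(\|R^k\|^\alpha+J_k^\alpha\big)\le C_\alpha r_p^{-\alpha}.\tag{3.4}$$
*Furthermore,*
$$|L_t|,\,|L_t^-|\le C,\qquad L_t^--L_t\ge\frac{c_0g_t^2}{\rho(t)},\qquad\sum_t\frac{g_t^2}{\rho(t)}\le C.\tag{3.5}$$

*Proof.* Consider an initial stretch of outer iterations whose terminal steps satisfy (3.1). Let $k_p=\min K_p$. The test in Step 3 succeeds at every iteration of a phase except the last. So, within the stretch,
$$\|R^{k_p+i}\|\le M\tau^i/r_p\tag{3.6}$$
for all iterations of phase $p$ but the last, with $\tau^0=1$. The last one satisfies $\|R^k\|\le M/r_p$. The sum of $\|R^k\|^\alpha$ over this part of phase $p$ is therefore at most $2(M/r_p)^\alpha/(1-\tau^\alpha)$. By (3.3), the sum of the $J_k$ over the stretch is at most
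$$\frac{2\gamma^2M^2}{(1-\tau^2)(\gamma-1)\rho_1}.\tag{3.7}$$

Under (H1), Lemma 3.2 gives the first claim directly. Under (H2) we use induction on $k$. Suppose that the claim holds before outer iteration $k$. The initial value of $L$ is at most $E_0+mv$, and (3.7) is at most $1$. Thus $L\le E_0+mv+1$ throughout iteration $k$. Since $\rho\ge16E\ge\max\{1,16v\}$,
$$\langle X,VX\rangle\ge-2mv-\tfrac\rho8\|R\|^2,\qquad\langle\Lambda,R\rangle\ge-2b^2-\tfrac\rho8\|R\|^2.$$
Hence $G\le L+2mv+2b^2\le E$, and Lemma 3.2 completes the induction.

The estimates above now hold for the whole run. They give (3.4), because $J_k\le\gamma M\|R^k\|$. The values of $L$ are bounded above by (3.7) and below by (2.7).

Next apply (2.7) at the intermediate point $(X,Q,P^-)$ of a step, where $L\le C$. This gives $\rho\|X-P^-\|^2\le C$. Since $Y=(\rho+c_3)P^-+\rho(X-P^-)-\Lambda_2$, we get
$$\underline c+\sigma\ge\underline c+\max\{0,\ \rho-C\sqrt\rho-b\}\ge c\rho .$$
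Now (2.5) and (2.6) give the second inequality of (3.5). The third follows by summing it and using (3.7). □

*Proof of Theorem 3.1(i).* By (3.4), $R^k\to0$. If $\rho_k\to\infty$, then $\|\Theta^k\|\le\eta_k\to0$. Otherwise $g_t\to0$ by (3.5), and again $\Theta^k\to0$. The support bound follows from (1.2) and (3.1), with
$$s:=\mu^2M^2.$$

Suppose that $X^k\to X^*$ along a sub-sequence. Then $Q^k,P^k\to X^*\in\mathcal S$. Let $S^k,\Gamma^k$ be the multipliers of the terminal steps. By (3.1), we may assume that $S^k\rightharpoonup S^*$, that $\Gamma^k\to\Gamma^*$, and that $HX^k$ converges weakly. The last limit is $HX^*$, because the graph of $H$ is weakly closed. Closedness of $\mathrm{Sg}$ and (2.4) show that $X^*$ is a KKT point.

If $H$ has compact resolvent, the bounds on $X^k$ and $HX^k$ make $\{X^k\}$ relatively compact. □

### 3.2. Reduction to finitely many polynomials

The values $L_t$ are not monotone, but they can revisit a level only after an upward jump. Define
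$$I_t=[L_t,\ L_t+c_0g_t^2/\rho(t)]\subset[L_t,L_t^-].$$
Let $\mathcal J_k$ be the interval, of length $J_k$, crossed by the $k$-th jump. We write $|U|$ for the Lebesgue measure of $U\subset\mathbb R$.

**LEMMA 3.4.** *Let $w\ge0$ be integrable on $\mathbb R$, and let $K$ be a set of consecutive outer iterations. Then, summing over the steps of these iterations,*
$$\sum_t\int_{I_t}w\le\int_{\mathbb R}w+\sum_{k\in K}\int_{\mathcal J_k}w.$$

*Proof.* Let $\Phi$ be a primitive of $w$. The $t$-th term is at most $\Phi(L_t^-)-\Phi(L_t)$. Partial sums of these differences telescope, apart from the increments of $\Phi$ across the jumps. □

**LEMMA 3.5.** *Under the assumptions of Theorem 3.1(iii), there is a family $\mathcal F$ of at most $3^{sm}N$ polynomials, of degree at most $3$ in at most $s+m^2$ variables, with the following property. For every step with $g_t\le1$, there are $f\in\mathcal F$ and a point $z$ such that*
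$$\|z\|\le C,\qquad\|\nabla f(z)\|\le C(g_t+\|R_t\|),\qquad|L_t-f(z)|\le C\|R_t\|.\tag{3.8}$$
*Moreover, $\mathcal F$ is contained in a finite family that depends only on $\mathcal A,s,m,\mu$.*

*Proof.* Take a principal sub-matrix $\hat H$ of order $l\le s$ and a sign pattern $\omega\in\{-1,0,1\}^{l\times m}$. Define
$$f(U,\Gamma)=\mathrm{Tr}(U^\top\hat HU)+\lambda\langle\omega,U\rangle+\tfrac12\langle\Gamma,U^\top U-I_m\rangle,$$
where $U$ vanishes wherever $\omega$ does and $\Gamma$ is symmetric. These polynomials form $\mathcal F$. The last assertion holds because $\hat H$ has entries in $\mathcal A$.

If $g_t\le1$, then (3.1) holds at step $t$. By (1.2), $Q$ has at most $s$ non-zero entries. Let $U$ consist of the non-zero rows of $Q$, let $\hat H$ and $\omega$ be the corresponding sub-matrix and signs, and put $z=(U,\Gamma)$. Then $\|z\|\le C$.

The gradient $\nabla_Uf(z)$ is the restriction to the support of $Q$ of
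$$2HQ+S+Q\Gamma=\zeta+2HR_1+(R_1-R_2)\Gamma.$$
Also $\nabla_\Gamma f(z)=\frac12(Q^\top Q-P^\top P)$, which has norm at most $C\|R\|$. As $H$ is bounded, the gradient estimate follows. Finally,
$$L_t-f(z)=a(X)-a(Q)+\langle\Lambda,R\rangle+\tfrac\rho2\|R\|^2-\tfrac12\langle\Gamma,Q^\top Q-I_m\rangle,$$
and (3.1) bounds this in absolute value by $C\|R\|$. □

### 3.3. The number of inner steps

*Proof of Theorem 3.1(ii).* Let $C_1=\max\{1,M/(\rho_1e_0)\}$, so that $M/r_p\le C_1e_p$. Let $p^*$ be the least $p$ with $C_1e_p\le\varepsilon$. From (2.1), the minimality of $p^*$ and the inequality $e_{p+1}\ge e_p/\gamma$, we obtain
$$p^*\le C\log(1/\varepsilon),\qquad e_p\ge c\varepsilon\ \ (p\le p^*),\qquad r_{p^*}\le C\varepsilon^{-1}\log^q(1/\varepsilon).\tag{3.9}$$
A terminal step of phase $p^*$ satisfies $\|\Theta_t\|,\|R_t\|\le\varepsilon$. So every step $t<T(\varepsilon)$ belongs to a phase $p\le p^*$.

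By (3.6), these phases contain at most $C\log^2(1/\varepsilon)$ terminal steps with $\|R_t\|>\varepsilon$. Let $\mathcal T$ be the set of all other steps $t<T(\varepsilon)$. We claim that, for $t\in\mathcal T$,
$$g_t\ge c\varepsilon,\qquad\text{and}\qquad\|R_t\|\le C_1g_t\ \text{ if }g_t\le1.\tag{3.10}$$
If $t$ is a non-terminal step of phase $p$, then $g_t>e_p$. When $g_t\le1$, also $\|R_t\|\le M/r_p\le C_1e_p$. If $t$ is terminal, then $\|R_t\|\le\varepsilon$, and $t<T(\varepsilon)$ forces $g_t>\varepsilon$. This proves (3.10).

By (3.5) and (3.10), $\#\mathcal T\le Cr_{p^*}\varepsilon^{-2}$. Part (ii) follows from (3.9). □

*Proof of Theorem 3.1(iii).* By (3.5), at most $Cr_{p^*}$ steps of $\mathcal T$ have $g_t>1$. Divide the others into classes $\mathcal T_{p,\delta}$. Here $p\le p^*$ is the phase, and $\delta=2^{-i}\in[c\varepsilon,1]$ satisfies $\delta/2<g_t\le\delta$.

For $t\in\mathcal T_{p,\delta}$, (3.8) and (3.10) show that $\|\nabla f(z)\|$, $|L_t-f(z)|$ and $|I_t|$ are all at most $C\delta$. Apply Theorem 1.2(1) to every $f\in\mathcal F$. It follows that the union $U$ of these intervals $I_t$ satisfies $|U|\le CN\delta$.

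Use Lemma 3.4 with $K=K_p$ and $w$ the characteristic function of $U$. By (3.4) and the inequality $\min\{x,y\}\le\sqrt{xy}$,
$$\frac{c_0\delta^2}{4r_p}\,\#\mathcal T_{p,\delta}\le|U|+\sum_{k\in K_p}\min\{|U|,J_k\}\le CN\big(\delta+\sqrt{\delta/r_p}\big).$$
Thus $\#\mathcal T_{p,\delta}\le CN(r_p\delta^{-1}+r_p^{1/2}\delta^{-3/2})$. The sums over $p$ and $\delta$ are geometric, so
$$\#\mathcal T\le CN\big(r_{p^*}\varepsilon^{-1}+r_{p^*}^{1/2}\varepsilon^{-3/2}\big).$$
Part (iii) follows from (3.9). □

### 3.4. Convergence of the whole sequence

*Proof of Theorem 3.1(iv).* In this proof, constants may depend on $\mathcal A$. Apply Theorem 1.2(2) to the finite family in the last assertion of Lemma 3.5, with a common set $\mathcal V$ and a common exponent $\theta$. If $g_t\le1$, then $\|R_t\|\le M/\rho_1$ and $|I_t|\le Cg_t^{1/\theta}$. So (3.8) gives
$$\operatorname{dist}(u,\mathcal V)\le C\big(g_t^{1/\theta}+\|R_t\|\big)\qquad(u\in I_t,\ g_t\le1).\tag{3.11}$$
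Steps with $g_t=0$ contribute no length. For the others,
$$\|W_t-W_{t-1}\|\le\frac{g_t}{\rho(t)}=\frac{|I_t|}{c_0g_t}.$$
We sum this quantity over four classes of steps.

*Class 1: $g_t>1$.* The sum is bounded by (3.5).

*Class 2: $g_t\le1$ and $\|R_t\|\le g_t^{1/\theta}$.* Let $w(u)=\operatorname{dist}(u,\mathcal V)^{-\theta}$ on an interval $[-C,C]$ containing all the $I_t$, and let $w=0$ elsewhere. The integral of $w$ over any interval of length $J$ is at most $CJ^{1-\theta}$. By (3.11), $1/g_t\le Cw$ on $I_t$. Lemma 3.4 bounds the sum by $C+C\sum_kJ_k^{1-\theta}$, which is bounded by (3.4).

*Class 3: $g_t\le1$, $\|R_t\|>g_t^{1/\theta}$, and $t$ is terminal.* The sum is at most $\rho_1^{-1}\sum_k\|R^k\|^\theta$, which is bounded by (3.4).

*Class 4: $g_t\le1$, $\|R_t\|>g_t^{1/\theta}$, and $t$ is not terminal.* Fix a phase $p$. By (3.1) and (3.11), the intervals $I_t$ lie within distance $C/r_p$ of $\mathcal V$. Apply Lemma 3.4 on $K_p$ to the characteristic function of this neighbourhood. With (3.4), it gives $\sum|I_t|\le C/r_p$. Since $g_t>e_p$, the phase contributes at most
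$$\frac{C}{r_pe_p}\le\frac{C}{(p+1)^q}.$$
This is summable over $p$ because $q>1$.

The path therefore has bounded length, and $\{W_t\}$ is a Cauchy sequence. By part (i), its limit gives a KKT point $X^*$. As a limit of the $Q^k$, it has at most $s$ non-zero entries. □

## 4. Compressed modes for Schrödinger operators

Section 4.1 applies Theorem 3.1 to discretized models. Section 4.2 treats the whole space, where $H$ has no compact resolvent. Section 4.3 shows that the threshold in (H2) cannot simply be dropped.

### 4.1. Discretized models

Discretize $-\frac12\Delta+V$, with $|V|\le v$, by standard finite differences on a periodic grid. Give each node the volume of its cell as its measure. Fix $m$, $\mu$, $b$ and the scalar parameters, with $\rho_1\ge\rho_*$, and start from feasible points of energy at most $E_0$.

With $q=0$, Theorem 3.1(ii) gives $T(\varepsilon)\le C\varepsilon^{-3}$, with one constant for all spacings and all box sizes. Each step consists of one linear solve, one soft-thresholding and one polar decomposition.

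Now fix the spacing, and suppose that $V$ takes its grid values in a fixed finite set. Examples are the free-electron model, a Kronig-Penney potential whose period is a multiple of the spacing, and a two-valued alloy potential. A rescaling of $X$ and $\mu$ turns $\nu$ into the counting measure. Both $\|H\|$ and $\mathcal A$ are then controlled independently of the box. Using (H2) with $H_0=0$ and the corresponding threshold, parts (iii) and (iv) hold uniformly in the box size, and also on the infinite lattice.

### 4.2. Periodic potentials on the whole space

Let $\mathsf H^1$ and $\mathsf H^2$ denote the Sobolev spaces on $\mathbb R^d$. The next proof combines (3.1) with concentration-compactness [15]. Compact support of compressed modes was studied in [18], and Step 2 below is the standard non-degeneracy argument for obstacle problems [6].

**THEOREM 4.1.** *Let $H=-\frac12\Delta+V$ on $L^2(\mathbb R^d)$, with $V$ bounded and $\mathbb Z^d$-periodic, and assume (H2). Then the $\mathsf H^1$-distance from $X^k$ to the set of compactly supported KKT points tends to zero.*

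*Proof.* It suffices to prove the claim along a sub-sequence of any given sub-sequence. By (3.1), $\{X^k\}$ is bounded in $\mathsf H^2$, and we may assume that $\Gamma^k\to\Gamma$. Call $U\in\mathsf H^2$ a *profile* if
$$\Delta U=2VU+U\Gamma+S\quad\text{for some }S\in\mathrm{Sg}(U).\tag{4.1}$$
Any weak $\mathsf H^2$ limit of translates $X^k(\cdot+y^k)$, with $y^k\in\mathbb Z^d$, is a profile. This follows from (2.4), Theorem 3.1(i), Rellich's theorem and the closedness of $\mathrm{Sg}$ on each ball. Put $\kappa=2\|V\|_\infty+\|\Gamma\|$.

*Step 1: non-zero profiles are not small.* By (1.2), $U\in L^1$. Testing (4.1) with $U$ gives $\|\nabla U\|^2+\lambda\|U\|_1\le\kappa\|U\|^2$. Nash's inequality [17],
$$\|U\|^{2+4/d}\le C_{d,m}\|\nabla U\|^2\|U\|_1^{4/d},$$
then gives a common positive lower bound on $\|U\|$ for all non-zero profiles.

*Step 2: profiles have compact support.* We have $|\Delta U|\le\sqrt m\,\lambda+\kappa|U|$. Finitely many applications of interior $L^p$ estimates and Sobolev embeddings, uniformly over unit balls, show that $U$ is Lipschitz. Since $U\in L^2$, it tends to zero at infinity. So, outside some ball, $\kappa|U|\le\lambda/2$ and $|U|<\lambda/(4d)$.

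Suppose that $U_j(x_0)>0$, where $B_1(x_0)$ lies outside that ball. On $O=B_1(x_0)\cap\{U_j>0\}$, (4.1) gives $\Delta U_j\ge\lambda/2$. The function $U_j-\lambda|x-x_0|^2/(4d)$ is then subharmonic in $O$, non-positive on $\partial O$ and positive at $x_0$. This is impossible. The case $U_j(x_0)<0$ is symmetric.

*Step 3: extraction of profiles.* Suppose that we have non-zero profiles $U^1,\dots,U^l$, possibly with $l=0$, and shifts $y_i^k\in\mathbb Z^d$ such that
$$X^k(\cdot+y_i^k)\rightharpoonup U^i,\qquad|y_i^k-y_j^k|\to\infty\quad(i\ne j).$$
Put $Z^k=\sum_iU^i(\cdot-y_i^k)$ and $D^k=X^k-Z^k$. Then $D^k(\cdot+y_i^k)\rightharpoonup0$ for each $i$.

Suppose that the supremum of the $L^2$ norms of $D^k$ over unit cubes does not tend to zero. Then, along a sub-sequence, $D^k(\cdot+y^k)\rightharpoonup U\ne0$ for some $y^k\in\mathbb Z^d$. We must have $|y^k-y_i^k|\to\infty$ for each $i$, since otherwise $U=0$. Thus $X^k(\cdot+y^k)\rightharpoonup U$, and we add the profile $U$ to the list.

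At every stage, $\sum_i\|U^i\|^2\le\lim\|X^k\|^2=m$. By Step 1, the process stops after finitely many stages.

*Step 4: the remainder vanishes.* The final sequence $D^k$ is bounded in $\mathsf H^2$, and its $L^2$ norms on unit cubes tend to zero uniformly. By [15, Lemma I.1], such a sequence tends to zero in $L^{2+2/d}$.

Let $F_k$ be the set where $Q^k\neq0$ or $Z^k\neq0$. Its measure is bounded, by Theorem 3.1(i) and Step 2. Hölder's inequality gives $\|D^k\|_{L^2(F_k)}\to0$. Outside $F_k$ we have $D^k=X^k-Q^k$, which tends to zero in $L^2$. So $D^k\to0$ in $L^2$ and, by interpolation, in $\mathsf H^1$.

For large $k$, the summands of $Z^k$ have disjoint supports. By (4.1), the sub-gradient of each summand vanishes outside its support. Hence $Z^k$ is a profile. The matrix $(Z^k)^\top Z^k=\sum_i(U^i)^\top U^i$ does not depend on $k$, so it equals $\lim(X^k)^\top X^k=I_m$. Therefore $Z^k$ is a compactly supported KKT point. □

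### 4.3. The role of the initial penalty

In infinite dimension, the condition $\rho_1>2h$ alone does not imply Theorem 3.1(i).

**PROPOSITION 4.2.** *Let $\Omega=\mathbb Z$, $m=1$, $(Hx)_i=2x_i-x_{i-1}-x_{i+1}$ and $\mathcal B=\{0\}$. Let $X^0=Q^0=P^0$ be the unit vector at the origin, and suppose that $\rho_1>0$ and $\rho_1+\bar c\le\lambda$. Then there are tolerances $\eta_k\to0$ for which $Q^k=0$ for all $k\ge1$. In particular, $R^k\not\to0$.*

*Proof.* As long as all updates of $Q$ return zero, the formulas of Algorithm 2 preserve two properties. First, $\|X\|\le1$. Second, the Fourier transforms $\hat X$ and $\hat P$ are positive, even and non-increasing on $[0,\pi]$. An update returns $Q=0$ whenever $\|\rho X+c_2Q^-\|_\infty\le\lambda$, so it does so throughout the first inner loop. When $Q=0$,
$$D:=L-\rho/4=a(X)+\rho\|X-P/2\|^2 .$$

Suppose that $Q$ stays zero when the $k$-th inner loop is continued indefinitely. By (2.5) and (2.7), the steps tend to zero. The updates of $X$ and $P$ then give
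$$2(H+\rho)X-\rho P\to0,\qquad X-\alpha P\to0,$$
for bounded scalars $\alpha$ depending on the step. Along any sub-sequence with $\alpha\to\alpha^*$, it follows that
$$\big(2\alpha^*(2-2\cos\xi+\rho)-\rho\big)\hat P(\xi)\to0\quad\text{in }L^2(0,\pi).$$
The first factor has at most one zero in $[0,\pi]$, and the mass of $\hat P^2$ must concentrate there. Monotonicity gives $\hat P(\xi)^2\le C/\xi$, so this zero is $\xi=0$ and $\alpha^*=\frac12$. Consequently $HP\to0$, $X-P/2\to0$ and $D\to0$.

No step has $\Theta=0$, since the same relations would then make $P$ an eigenvector of $H$. By choosing $\eta_k\le1/k$ small enough, we can therefore make the loop stop with $D$ as small as we wish.

The penalty update multiplies $D$ by at most $\gamma$, and block updates do not increase it. Moreover, $\|X\|_\infty^2\le2\|X\|\,a(X)^{1/2}\le2\sqrt D$. So $\eta_k$ can be chosen to ensure $\rho_{k+1}\|X\|_\infty\le\lambda$ throughout the next loop, however long it runs. Then $Q$ stays zero there, and induction completes the proof. □

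## 5. Conclusion

With tolerances tied to the penalty, the PAMAL method finds an $\varepsilon$-KKT point of every finite instance of (1.1) in $O(\varepsilon^{-2})$ inner steps. At the cost of a logarithmic factor, its whole sequence converges. Under (H2), both statements are uniform in $n$ for bounded operators with entries in a fixed finite set, and an $O(\varepsilon^{-3})$ bound is uniform in the mesh. We do not know whether a mesh-independent $O(\varepsilon^{-2})$ bound holds, or whether the whole sequence converges in the continuum.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints*, SIAM J. Optim. **18** (2007), 1286–1309.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. **137** (2013), 91–129.

[3] J. Bolte, T. Le, É. Moulines, and E. Pauwels, *Inexact subgradient methods for semialgebraic functions*, arXiv:2404.19517.

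[4] K. Bredies and D. A. Lorenz, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl. **14** (2008), 813–837.

[5] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan **25** (1973), 565–590.

[6] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. **4** (1998), 383–402.

[7] S. Chen, S. Ma, A. M.-C. So, and T. Zhang, *Proximal gradient method for nonsmooth optimization over the Stiefel manifold*, SIAM J. Optim. **30** (2020), 210–239.

[8] W. Chen, H. Ji, and Y. You, *An augmented Lagrangian method for $\ell_1$-regularized optimization problems with orthogonality constraints*, SIAM J. Sci. Comput. **38** (2016), B570–B592.

[9] K. Deng, J. Hu, J. Wu, and Z. Wen, *Oracle complexities of augmented Lagrangian methods for nonsmooth manifold optimization*, arXiv:2404.05121.

[10] G. Garrigos, L. Rosasco, and S. Villa, *Thresholding gradient methods in Hilbert spaces: support identification and linear convergence*, arXiv:1712.00357.

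[11] W. Huang and K. Wei, *Riemannian proximal gradient methods*, Math. Program. **194** (2022), 371–413.

[12] C. Kanzow, D. Steck, and D. Wachsmuth, *An augmented Lagrangian method for optimization problems in Banach spaces*, SIAM J. Control Optim. **56** (2018), 272–291.

[13] R. Lai and S. Osher, *A splitting method for orthogonality constrained problems*, J. Sci. Comput. **58** (2014), 431–449.

[14] H. Lin, J. Yang, S. Chen, and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172.

[15] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The locally compact case, part 2*, Ann. Inst. H. Poincaré Anal. Non Linéaire **1** (1984), 223–283.

[16] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, 87–89.

[17] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. **80** (1958), 931–954.

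[18] F. Barekat, R. Caflisch, and S. Osher, *On the support of compressed modes*, SIAM J. Math. Anal. **49** (2017).

[19] V. Ozoliņš, R. Lai, R. Caflisch, and S. Osher, *Compressed modes for variational problems in mathematics and physics*, Proc. Natl. Acad. Sci. USA **110** (2013), 18368–18373.

[20] W. Si, Z. Deng, and W. Huang, *A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity*, arXiv:2612.03301.

[21] X. Xie and Q. Li, *An infeasible method with feasibility safeguard for nonsmooth composite optimization over manifolds*, arXiv:2605.24954.

[22] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515. See also Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004, Chapter 1.

[23] G. Yuan, *ADMM for nonsmooth composite optimization under orthogonality constraints*, arXiv:2405.15129.

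[24] L. Zhu, W. Ding, S. Liu, and A. M.-C. So, *Primal-dual methods for nonsmooth nonconvex optimization with orthogonality constraints*, arXiv:2604.04130.

[25] *An efficient splitting method for Gross–Pitaevskii and Kohn–Sham energies with manifold constraints*, arXiv:2612.32633.
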